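# On Continuous Functions with Single-Valued or Prescribed Symmetric Subdifferentials

Claude

*Autonomous unpublished manuscript*

We determine, for every $n$, which subsets of $\mathbb R^n$ occur as the symmetric subdifferential of a continuous function at a point. In the plane, a bounded component of this set forces local Lipschitz continuity, and a singleton forces strict differentiability. For $n\ge3$ every closed set occurs. Moreover, any multifunction with closed graph can then be prescribed along a hyperplane, by a function having any given modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. Consequently, every Banach space of dimension at least three carries a continuous function whose subdifferential and superdifferential are the same singleton at every point, but which violates both the exact sum rule and the mean value equality.

*Keywords:* Symmetric subdifferential, strict differentiability, sum rule, mean value theorem, winding number, Peano curve

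*Mathematics Subject Classification:* Primary 49J52; Secondary 26B05

## 1. Introduction

A subdifferential stands in for a derivative, and one expects it to be the derivative when it has just one element. For the limiting subdifferential $\partial\varphi$ of a locally Lipschitzian function on $\mathbb R^n$ this is true [12, Theorem 9.18]. For continuous functions it is false: $\varphi(x)=-\sqrt{\max\{x,0\}}$ has $\partial\varphi(0)=\{0\}$. Such behavior is usually excluded by conditions on singular subgradients. In this example, however, it is also revealed by the superdifferential, since $\partial^+\varphi(0)=(-\infty,0]$.

Mordukhovich and Shao [10] developed a calculus for these constructions in arbitrary Banach spaces. Their exact sum rule [10, Theorem 3.1(i)] requires one summand to be strictly differentiable. Their mean value theorem [10, Theorem 5.7] applies to continuous functions and uses the *symmetric subdifferential* $\partial^0=\partial\cup\partial^+$, but of the restriction of the function to a segment. The later version in terms of $\partial^0\varphi$ itself assumes an Asplund space, normal compactness, and a qualification condition on singular subgradients [9, Theorem 3.47].

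This raises two questions. Does the sum rule survive if strict differentiability is weakened to continuity together with single-valuedness of $\partial^0\varphi$? Under the same hypothesis, can the mean value theorem be stated with $\partial^0\varphi$ itself?

We show that both answers are positive exactly in dimension at most two. From dimension three on they are negative, even if $\partial\varphi$ and $\partial^+\varphi$ are the same singleton at *every* point and the modulus of continuity of $\varphi$ is arbitrarily close to linear. The proofs also give a complete list of the possible sets $\partial^0\varphi(\bar x)$ for continuous functions on $\mathbb R^n$. They are the closed intervals for $n=1$, the continua and the closed sets without bounded components for $n=2$, and all closed sets for $n\ge3$.

The closest earlier work known to us assumes Lipschitz continuity or differentiability. Katriel [6] and Borwein, Borwein and Wang [2] studied the possible shapes of $\partial\varphi(\bar x)$ for Lipschitzian functions. Daniilidis, Deville and Tapia-García [4] realized all continua with nonempty interior as limiting subdifferentials of one differentiable, locally Lipschitzian function. Baier, Farkhi and Roshchina [1] computed these subdifferentials for differences of sublinear functions in the plane. Malý [7] proved a Darboux theorem for gradients of everywhere differentiable functions. In our planar theorem, Lipschitz continuity is part of the conclusion.

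A similar contrast between dimensions two and three is known for Lipschitz quotient mappings, and it guided our arguments. Randrianantoanina [11] showed that the level sets of such mappings from $\mathbb R^2$ to $\mathbb R$ have a finite graph structure, whereas Csörnyei [3] constructed one from $\mathbb R^3$ to $\mathbb R^2$ that is constant on a plane. We also borrow the counting idea of Moore's triod theorem [8], the substitution construction of Peano curves, and Ruziewicz's use of infinite derivatives on a Cantor set [14].

Section 2 collects definitions and known facts. Section 3 treats the plane, and Section 4 contains the construction in higher dimensions. The classification and the consequences for calculus are in Section 5.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\operatorname{bd}$ for the boundary. A *continuum* is a nonempty compact connected set. The letter $C$ denotes positive constants that may change from line to line.

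## 2. Basic definitions and properties

**Definition 2.1.** Let $\varphi$ be continuous on an open subset of $\mathbb R^n$. Its sets of *Fréchet subgradients* and *supergradients* at $x$ are
$$\hat\partial\varphi(x):=\Big\{p\ \Big|\ \liminf_{z\to x}\frac{\varphi(z)-\varphi(x)-\langle p,z-x\rangle}{|z-x|}\ge0\Big\},\qquad \hat\partial^+\varphi(x):=-\hat\partial(-\varphi)(x).$$
The *subdifferential* $\partial\varphi(\bar x)$ consists of all limits of sequences $p_k\in\hat\partial\varphi(x_k)$ with $x_k\to\bar x$. The *superdifferential* and the *symmetric subdifferential* are
$$\partial^+\varphi(\bar x):=-\partial(-\varphi)(\bar x),\qquad \partial^0\varphi(\bar x):=\partial\varphi(\bar x)\cup\partial^+\varphi(\bar x).$$

These sets are closed. For extended-real-valued functions on Banach spaces we use the definitions of [10], which agree with the above in the present setting [9, Theorem 1.89].

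**Definition 2.2.** A function $\varphi$ has a *limiting gradient* at $x$ if $\partial\varphi(x)$ and $\partial^+\varphi(x)$ are the same singleton. Its element is denoted by $\nabla^0\varphi(x)$.

A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0+)=0$. We put
$$[\varphi]_\omega:=\sup_{0<\|z-z'\|\le1}\frac{|\varphi(z)-\varphi(z')|}{\omega(\|z-z'\|)}.$$
Our examples exist for every modulus satisfying
$$\lim_{t\downarrow0}\omega(t)/t=\infty. \tag{2.1}$$
If (2.1) fails, subdividing segments shows that $[\varphi]_\omega<\infty$ implies Lipschitz continuity.

The following facts are known.

**Proposition 2.3.** *In (i)–(iii), let $\varphi$ be continuous around $x\in\mathbb R^n$.*

(i) *The set $\hat\partial\varphi(x)$ is closed and convex. For each of its elements $p$ there is a $C^1$ function $\theta$ with $\nabla\theta(x)=p$ such that $\varphi-\theta$ has a strict local minimum at $x$* [12, 8.5, 8.6].

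(ii) *If $\hat\partial\varphi$ is uniformly bounded near $x$, then $\varphi$ is Lipschitz continuous around $x$* [12, 9.13].

(iii) *Let $\varphi$ be Lipschitz continuous around $x$. If $\partial\varphi(x)$ has at most one element, then $\varphi$ is strictly differentiable at $x$. For any $v$, the subdifferential of $t\mapsto\varphi(x+tv)$ at $0$ lies in $\langle\partial\varphi(x),v\rangle$* [12, 9.18, 10.6].

(iv) *If $\pi$ is a bounded linear surjection from a Banach space onto $\mathbb R^n$ and $f:\mathbb R^n\to\bar{\mathbb R}$ is finite at $\pi x$, then $\partial(f\circ\pi)(x)=\pi^*\partial f(\pi x)$* [9, Proposition 1.112].

We also use four standard topological facts.

- **(T1)** A compact component of a locally compact metric space has arbitrarily small compact open neighborhoods (Šura-Bura's theorem).
- **(T2)** Two closed polygonal paths in general position in the plane cross an even number of times. Two polygonal paths in general position in a closed disc, with endpoints alternating on its boundary, cross an odd number of times. In particular, two continua in the disc containing alternating pairs of boundary points intersect.
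- **(T3)** If $A$ is a nonempty compact subset of an open set $O\subset\mathbb R^2$, there is a polygonal cycle $\Gamma$ in $O\setminus A$ whose winding number $\operatorname{ind}_\Gamma$ is $1$ on $A$ and $0$ outside $O$ [13, Theorem 13.5 and its proof]. A cycle is a finite family of closed paths; we denote its trace by $\Gamma$ as well.
- **(T4)** Two smooth properly embedded arcs in a square that coincide near their endpoints are related by a smooth isotopy of the square that is the identity near its boundary; see [5, Section 1.2].

## 3. Functions of two variables

In this section we obtain a criterion for Lipschitz continuity that involves no singular subgradients.

**Theorem 3.1.** *Let $\varphi$ be continuous around $\bar x\in\mathbb R^2$. If $\partial^0\varphi(\bar x)$ has a nonempty bounded component, then $\varphi$ is Lipschitz continuous around $\bar x$, and this component is the whole set $\partial^0\varphi(\bar x)$.*

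We derive the theorem from a statement about winding numbers.

**Proposition 3.2.** *Let $\varphi$ be continuous on an open disc $U\subset\mathbb R^2$, and let $G$ be the set of all its Fréchet subgradients and supergradients at points of $U$. If $\Gamma$ is a nonempty cycle with $\operatorname{dist}(\Gamma,G)>\delta>0$, then $\operatorname{ind}_\Gamma$ is constant on $G$.*

**Proof.** Let $V$ be a smaller open disc concentric with $U$. It suffices to consider subgradients and supergradients at points of $V$. Fix $R>0$ such that $B(x,2R)\subset U$ for $x\in V$. Put $\varphi_q:=\varphi-\langle q,\cdot\rangle$ and
$$P^\pm(x,q):=\{z\in U\mid \pm(\varphi_q(z)-\varphi_q(x))\ge\delta|z-x|\}.$$
These two sets meet only at $x$. The triangle inequality gives
$$a\in P^\pm(x,q)\setminus\{x\}\quad\Longrightarrow\quad P^\pm(a,q)\subset P^\pm(x,q)\setminus\{x\}. \tag{3.1}$$

*Step 1. If $D\subset U$ is a closed disc, $x\in\operatorname{int}D$, and $q\in\Gamma$, then the component of $x$ in $P^\pm(x,q)\cap D$ meets $\operatorname{bd}D$.*

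Suppose this fails for $P^+$. By (T1) there is an open set $W\ni x$ with $\operatorname{cl}W\subset\operatorname{int}D$ and $\operatorname{bd}W\cap P^+(x,q)=\emptyset$. The function
$$z\mapsto\varphi_q(z)-\varphi_q(x)-\delta\sqrt{|z-x|^2+\varepsilon^2}$$
equals $-\delta\varepsilon$ at $x$. On $\operatorname{bd}W$ it is bounded above by a negative constant independent of $\varepsilon$. For small $\varepsilon>0$ it therefore has a local maximum in $W$. This yields a Fréchet supergradient of $\varphi$ within distance $\delta$ of $q$, a contradiction. The case of $P^-$ is symmetric.

*Step 2. Crossed triples.*

For $(x,r,q)\in V\times(0,R]\times\Gamma$, let $A^\pm(x,r,q)$ be the set of unit vectors $e$ such that $x+re$ belongs to the component of $x$ in $P^\pm(x,q)\cap B(x,r)$. These two sets are compact and disjoint, and they are nonempty by Step 1. Since a Hausdorff limit of continua is a continuum, both multifunctions $A^\pm$ have closed graph. Hence they are upper semicontinuous.

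Call $(x,r,q)$ *crossed* if two points of $A^+$ alternate on the circle with two points of $A^-$. A triple is not crossed if and only if some $v\in\mathbb R^2$ satisfies
$$\min_{e\in A^+(x,r,q)}\langle v,e\rangle>\max_{e\in A^-(x,r,q)}\langle v,e\rangle. \tag{3.2}$$
Indeed, alternating pairs span intersecting chords. If there are no such pairs, $A^-$ lies in one complementary arc of $A^+$, so the two sets lie in disjoint closed arcs.

A vector satisfying (3.2) also satisfies it at all nearby triples. As $\Gamma$ is compact, the set
$$Z:=\{x\in V\mid (x,R,q)\text{ is crossed for some }q\in\Gamma\}$$
is closed in $V$.

*Step 3. If $(x,r,q)$ is crossed and $r<R$, then $(x,R,q)$ is crossed.*

Let $L^\pm$ be the component of $x$ in $P^\pm(x,q)\cap B(x,r)$. Choose pairs $a^\pm,b^\pm\in L^\pm$ that alternate on $\operatorname{bd}B(x,r)$. Suppose that $(x,R,q)$ is not crossed. Then the sets $x+RA^\pm(x,R,q)$ lie in disjoint closed arcs $I^\pm$ of $\operatorname{bd}B(x,R)$.

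By Step 1 and (3.1), each of $a^+,b^+$ is joined to $\operatorname{bd}B(x,R)$ by a continuum in $(P^+(x,q)\setminus\{x\})\cap B(x,R)$. These continua are attached to $L^+$, so they meet the large circle only in $I^+$. Together with $I^+$ they form a continuum $J^+$ containing $a^+$ and $b^+$. Define $J^-$ in the same way. Then
$$J^+\cap J^-=J^+\cap L^-=J^-\cap L^+=\emptyset.$$

Join $a^\pm$ to $b^\pm$ by a polygonal path in $B(x,r)$ close to $L^\pm$, and return by a polygonal path close to $J^\pm$. Choose all paths in general position. The two resulting closed paths cross only where their first parts cross, and this happens an odd number of times. That contradicts (T2).

*Step 4. The set $Z$ is countable.*

Let $x\in Z$, and choose $q$ and alternating pairs $a^\pm,b^\pm$ on $\operatorname{bd}B(x,R)$ as above. Define $\tilde P^\pm$ like $P^\pm$, with $\delta/2$ in place of $\delta$. Take a rational vector $q'$ with $|q'-q|<\delta/4$. Then $P^\pm(x,q)\subset\tilde P^\pm(x,q')$, and $a^\pm,b^\pm$ are interior points of the latter set.

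Enlarge $B(x,R)$ slightly to a closed disc $D\subset U$ with rational center and radius. By attaching four short segments, we obtain continua
$$K^\pm(x)\subset\tilde P^\pm(x,q')\cap D$$
that contain alternating pairs of points of $\operatorname{bd}D$ with rational angular coordinates.

There are only countably many choices of $q'$, $D$, and these two pairs. If $x_1,x_2\in Z$ lead to the same choices, (T2) provides $z\in K^+(x_1)\cap K^-(x_2)$. Hence
$$\varphi_{q'}(x_2)-\varphi_{q'}(x_1)\ge\tfrac\delta2\big(|z-x_1|+|z-x_2|\big)\ge\tfrac\delta2|x_1-x_2|.$$
Exchanging $x_1$ and $x_2$ and adding the two inequalities gives $x_1=x_2$.

*Step 5. Subgradients and supergradients outside $Z$.*

By Step 3, no triple in $(V\setminus Z)\times(0,R]\times\Gamma$ is crossed. The vectors satisfying (3.2) form a convex set. A partition of unity therefore gives a continuous field $v(x,r,q)$ satisfying (3.2) on this product; in particular, $v\ne0$. The set $V\setminus Z$ is connected by Step 4. Thus the winding number $m$ of $q\mapsto v(x,r,q)$ about the origin, as $q$ runs through $\Gamma$, does not depend on $(x,r)$.

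Let $x\in V\setminus Z$, let $p\in\hat\partial\varphi(x)\cup\hat\partial^+\varphi(x)$, and put $e_q:=(p-q)/|p-q|$. If $p$ is a subgradient, then
$$\varphi_q(x+te_q)-\varphi_q(x)\ge t|p-q|-o(t)\ge\delta t$$
for small $t\ge0$, uniformly in $q\in\Gamma$. So for small $r$ we have $e_q\in A^+(x,r,q)$ for all $q\in\Gamma$. If $p$ is a supergradient, we similarly get $-e_q\in A^-(x,r,q)$.

In either case (3.2) gives $\langle v,e_q\rangle>-|v|$. The segment from $v(x,r,q)$ to $p-q$ therefore misses the origin, and homotopy invariance yields $\operatorname{ind}_\Gamma(p)=m$.

*Step 6. The remaining points.*

Let $Y$ be the set of points of $V$ having a Fréchet subgradient with winding number different from $m$. By Step 5, $Y\subset Z$. Suppose $Y\ne\emptyset$. Its closure in $V$ is countable, so by Baire's theorem it has an isolated point $x$. Necessarily $x\in Y$.

The nonempty closed convex set $\hat\partial\varphi(x)$ misses $\Gamma$. Hence $\operatorname{ind}_\Gamma$ is constant on it, and it has a boundary point $p$. Take $\theta$ from Proposition 2.3(i), and choose $u_k\to0$ with $p+u_k\notin\hat\partial\varphi(x)$. The minimizers $x_k$ of $\varphi-\theta-\langle u_k,\cdot\rangle$ on a small fixed disc about $x$ tend to $x$. For large $k$,
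$$\nabla\theta(x_k)+u_k\in\hat\partial\varphi(x_k).$$
The choice of $u_k$ forces $x_k\ne x$. Since these subgradients tend to $p$, we have $x_k\in Y$ for large $k$, contradicting the choice of $x$.

Thus $Y=\emptyset$. The same argument with maxima applies to supergradients. □

**Proof of Theorem 3.1.** Put $K:=\partial^0\varphi(\bar x)$. By (T1), $K$ has a nonempty compact relatively open subset. Let $A$ be any such subset. Then (T3), applied with $O=\mathbb R^2\setminus(K\setminus A)$, gives a cycle $\Gamma$ disjoint from $K$ with winding number $1$ on $A$ and $0$ on $K\setminus A$.

Let $2\delta:=\operatorname{dist}(\Gamma,K)>0$. For a sufficiently small disc $U$ about $\bar x$, the set $G$ of Proposition 3.2 satisfies $\operatorname{dist}(\Gamma,G)>\delta$. Otherwise compactness would give an element of $K$ within distance $\delta$ of $\Gamma$.

Since $A\subset K\subset\operatorname{cl}G$, Proposition 3.2 shows that $\operatorname{ind}_\Gamma=1$ on $\operatorname{cl}G$. The winding number vanishes outside a bounded set, so $G$ is bounded. By Proposition 2.3(ii), $\varphi$ is Lipschitz continuous around $\bar x$. We also obtain $K=A$. As $A$ was arbitrary, $K$ is compact and connected. □

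**Corollary 3.3.** *Let $\varphi$ be continuous on an open set $O\subset\mathbb R^n$, where $n\le2$.*

(i) *If $\partial^0\varphi(\bar x)=\{p\}$, then $\varphi$ is strictly differentiable at $\bar x$, and $\partial(\varphi+\psi)(\bar x)=p+\partial\psi(\bar x)$ for every $\psi$ lower semicontinuous around $\bar x$.*

(ii) *If $a\ne b$, $[a,b]\subset O$, and $\partial^0\varphi(x)$ has a nonempty bounded component for each $x\in(a,b)$, then*
$$\varphi(b)-\varphi(a)\in\langle\partial^0\varphi(c),b-a\rangle\quad\text{for some }c\in(a,b).$$

**Proof.** A function of one variable can be regarded as a function of two. Theorem 3.1 therefore gives Lipschitz continuity around the points in question. Now combine Proposition 2.3(iii), applied to $\varphi$ and $-\varphi$, with [10, Theorems 3.1(i) and 5.7]. □

## 4. Prescribed subdifferentials in higher dimensions

For $n\ge3$, a closed set on which the symmetric subdifferential is empty can be filled with arbitrary values, while the subdifferential remains single-valued elsewhere.

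**Theorem 4.1.** *Let $n\ge3$, let $\omega$ be a modulus satisfying (2.1), and let $\varepsilon>0$. Suppose that $S\subset\mathbb R^n$ is nonempty and closed, and that $\varphi_0:\mathbb R^n\to\mathbb R$ is continuous, is $C^1$ outside $S$, and has $\partial^0\varphi_0(z)=\emptyset$ for $z\in S$. Let $T:S\rightrightarrows\mathbb R^n$ have closed graph, with empty values allowed.*

*Then there is a function $\eta$ with $[\eta]_\omega\le\varepsilon$ and $|\eta|\le\operatorname{dist}(\cdot,S)^2$ such that $\varphi:=\varphi_0+\eta$ has a limiting gradient at every point outside $S$ and*
$$\partial\varphi(z)=\partial^+\varphi(z)=T(z)\quad\text{for all }z\in S.$$

We first fix an auxiliary function. Choose $0<a_1\le1/2$ and $0<a_{k+1}\le a_k/2$ such that $\omega(t)\ge k^2t$ for $t\le a_k$, and set
$$h(t):=\sum_{k\ge1}a_k\big(1-e^{-t/a_k}\big),\qquad t\ge0.$$
This function is continuous and concave, with $h(0)=0$ and $h\le1$. On $(0,\infty)$ it is smooth and $0<h'(t)\le h(t)/t$. Also $h(t)\le(k+2)t$ on $[a_{k+1},a_k]$. We have
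$$h'(t)\to\infty\quad\text{and}\quad h(t)/\omega(t)\to0\qquad\text{as }t\downarrow0. \tag{4.1}$$

The main task is to create a flat region in a linear function without creating small gradients anywhere else.

**Lemma 4.2.** *For $n\ge3$ there are a nonempty compact set $E=\operatorname{cl}\operatorname{int}E\subset\mathbb R^n$ and a function $F:\mathbb R^n\to\mathbb R$ with the following properties.*

(a) *$F=0$ on $E$, and $F(z)=z_n$ outside a bounded set.*

(b) *$F$ is smooth outside $E$, $\inf_{z\notin E}|\nabla F(z)|>0$, and $|\nabla F(z)|\to\infty$ as $z\notin E$ approaches $E$.*

(c) *For each $z\in\operatorname{bd}E$, the quotients $(F(z')-F(z))/|z'-z|$ are unbounded above and below as $z'\to z$.*

(d) *$|F(z)-F(z')|\le Ch(|z-z'|)$ whenever $|z-z'|\le1$.*

**Proof.** *Step 1. A family of plane curves.*

For each pair of sides of $Q=[0,1]^2$, fix a smooth embedded arc in $Q$ joining their midpoints. We require that it meet $\operatorname{bd}Q$ only at its ends, and that near them it be straight and perpendicular to the sides. For opposite sides we take the segment. Call these six arcs *basic*.

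Divide $Q$ into $25$ equal cells, and write $ij$ for the cell in column $i$ and row $j$. The two paths of horizontal and vertical moves with successive vertices
$$13,\ 15,\ 55,\ 54,\ 24,\ 22,\ 12,\ 11,\ 31,\ 33,\ 43,\ 41,\ 51,\ 53$$
and
$$13,\ 15,\ 55,\ 51,\ 41,\ 44,\ 24,\ 23,\ 33,\ 32,\ 12,\ 11,\ 31$$
each visit every cell exactly once. By symmetry, the middle cells of any two sides are joined by such a path.

Given a basic arc $\gamma$, place a scaled basic arc in each cell along the corresponding path. This produces a smooth embedded arc $\gamma'$ that coincides with $\gamma$ near its ends. By (T4), fix a smooth isotopy of $Q$ from the identity to a map carrying $\gamma$ onto $\gamma'$. We take it to be the identity near $\operatorname{bd}Q$ and stationary near times $0$ and $1$.

Put $\Sigma(y):=\{x\in\mathbb R^2\mid x_2\in\frac12+\mathbb Z\}$ for $y\ge1$. Suppose that $\Sigma(5^{-k})$ meets every square of the grid of mesh $5^{-k}$ in a scaled basic arc, as it does for $k=0$. For $5^{-k-1}\le y\le5^{-k}$, obtain $\Sigma(y)$ by applying in each square the corresponding scaled isotopy at time $\frac54(1-5^ky)$. Then $\Sigma(5^{-k-1})$ has the same property for the next grid. This defines a smooth ambient isotopy of curves for all $y>0$.

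Let $d(x,y)$ be the signed distance from $x$ to $\Sigma(y)$. Its sign is that of $\cos\pi x_2$ for $y\ge1$ and is carried along by the isotopy. The function $d$ is continuous and is $2$-periodic in $x_1$ and $x_2$.

After $x$ and $y$ are magnified by $5^k$, the family over $[5^{-k-1},5^{-k}]$ in any $3\times3$ block of grid squares is one of finitely many smooth families of embedded curves. The tubular neighborhood theorem therefore gives constants $0<c\le1/20$ and $C$ such that, for $0<y\le2$, normal coordinates about $\Sigma(y)$ are valid up to distance $3cy$, and
$$d\text{ is smooth},\quad|\nabla_xd|=1,\quad|d_y|\le C\qquad\text{where }|d|<3cy. \tag{4.2}$$
Every grid square contains an arc throughout its isotopy, so $|d(x,y)|\le8y$ everywhere.

*Step 2. A function on a slab.*

Let $\sigma$ be smooth, odd and nondecreasing, with $\sigma(t)=t$ for $|t|\le1/2$ and $\sigma(t)=1$ for $t\ge2$. For $0<y\le2$ set
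$$t:=\frac{d(x,y)}{cy},\qquad w(x,y):=h(y)\sigma(t).$$
By (4.2), $w$ is smooth, and
$$\nabla_xw=\frac{h\,\sigma'(t)}{cy}\nabla_xd,\qquad w_y=h'\sigma(t)+\frac{h\,\sigma'(t)}{cy}(d_y-ct).$$
The terms containing $\sigma'$ are understood to vanish when $|t|\ge2$. It follows that $h'|\sigma(t)|\le|w_y|+C|\nabla_xw|$, which bounds $|\nabla w|$ from below when $|t|\ge1/2$. When $|t|\le1/2$, we have $|\nabla_xw|=h/(cy)\ge h'$. Therefore
$$|w|\le h(y),\qquad C^{-1}h'(y)\le|\nabla w|\le C\,h(y)/y. \tag{4.3}$$
Moving from any $x$ to a nearest point of $\Sigma(y)$, and then a distance $2cy$ along either normal, gives points $x^\pm$ with
$$|x^\pm-x|\le9y,\qquad w(x^\pm,y)=\pm h(y). \tag{4.4}$$

*Step 3. Wrapping the slab around a compact set.*

In $\mathbb R^{n-1}$, take the circle of radius $20$ about the origin in the first two coordinates. Let $M$ be the hypersurface at distance $10$ from it, with unit normal $\nu$. For $n=3$ it consists of two circles. Put
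$$E:=\{z\in\mathbb R^n\mid\operatorname{dist}(z,M\times\{0\})\le1\}.$$
A point outside $\operatorname{int}E$ at distance $y\in[0,2]$ from $E$ has a unique representation
$$z=\big(a+(1+y)\sin(\pi x_2)\,\nu(a),\ (1+y)\cos(\pi x_2)\big),\qquad a\in M,\quad x_2\in\mathbb R/2\mathbb Z.$$
Let $\pi x_1$ be the polar angle of the first two coordinates of $a$. The map $z\mapsto(x_1,x_2,y)$ is a smooth submersion near this compact shell. Composition with it thus changes the norms of gradients only by factors bounded above and away from zero.

Choose a smooth nondecreasing function $\lambda$ equal to $0$ for $y\le1$ and to $1$ for $y\ge3/2$. Define $F=0$ on $E$, put $F(z)=z_n$ where $\operatorname{dist}(z,E)\ge2$, and in between set
$$F(z):=(1-\lambda(y))\,w(x,y)+\lambda(y)(1+y)\cos\pi x_2.$$
Then (a) holds and $F$ is smooth outside $E$. Property (c) follows from (4.4), since $h(y)/y\to\infty$.

By (4.1), (4.3) and compactness, (b) will follow once we exclude critical points with $1\le y\le2$. Where $\lambda=0$ we also have $\lambda'=0$, and (4.3) applies. Suppose $\lambda>0$. For $y\ge1$ and $|x_2|\le1$ we have $d=\frac12-|x_2|$. Hence $w$ and $\cos\pi x_2$ are monotone in the same direction on each of the intervals $(-1,0)$ and $(0,1)$, and the $x_2$-derivative of $F$ is nonzero there. For $x_2\in\{0,1\}$, the $y$-derivative of $F$ is, up to sign,
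$$(1-\lambda)h'+\lambda+\lambda'(1+y-h)>0.$$
This proves (b).

For (d) it suffices to consider $s:=|z-z'|\le1/3$. If one of the two points is within $2s$ of $E$, then $|F(z)-F(z')|\le2h(3s)\le6h(s)$. Otherwise $[z,z']$ stays at distance at least $s$ from $E$. By (4.3) and the concavity of $h$, we then have $|\nabla F|\le Ch(s)/s$ on this segment, and (d) follows. □

The function $F$ already has a limiting gradient at every point without being locally Lipschitzian. We next insert small copies of it into a given function.

**Lemma 4.3.** *There is $\kappa>0$, depending only on $F$, with the following property. Let $\varphi_0$ be $C^1$ near $z_0$, let $v:=\nabla\varphi_0(z_0)\ne0$, and let $|p|\le\kappa|v|$. Then one can find an arbitrarily small closed ball $B$ about $z_0$, a compact set $E'\subset\operatorname{int}B$ similar to $E$, and a function $\eta$ supported in $\operatorname{int}B$, such that $\varphi:=\varphi_0+\eta$ satisfies:*

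(i) *$\nabla\varphi=p$ on $\operatorname{int}E'$;*

(ii) *$\varphi$ has no Fréchet subgradients or supergradients on $\operatorname{bd}E'$;*

(iii) *$\varphi$ is $C^1$ near each point of $B\setminus E'$, and $|\nabla\varphi|\ge\kappa|v|$ on this set;*

(iv) *$\varphi$ has a limiting gradient at each point of $B$.*

*Moreover, $\sup|\eta|$ and $[\eta]_\omega$ tend to zero with the radius of $B$.*

**Proof.** After a rigid motion we may assume $z_0=0$ and $v=|v|e_n$. Choose $R$ such that $E\subset B(0,R)$ and $F(z)=z_n$ for $|z|\ge R$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $B(0,R)$, and supported in $\operatorname{int}B(0,2R)$. Put
$$m:=\inf_{z\notin E}|\nabla F(z)|,\qquad L:=1+2R\sup|\nabla\chi|,\qquad\kappa:=\frac m{3L}.$$
Write $\rho(z):=\varphi_0(z)-\varphi_0(0)-|v|z_n$. For small $t\in(0,1]$ take $B:=B(0,2Rt)$, $E':=tE$, and
$$\eta(z):=|v|\big(tF(z/t)-z_n\big)+\chi(z/t)\big(\langle p,z\rangle-\rho(z)\big).$$
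Then
$$\varphi(z)=\varphi_0(0)+|v|\,tF(z/t)+\chi(z/t)\langle p,z\rangle+(1-\chi(z/t))\rho(z).$$
This gives (i). The last two terms are $C^1$, so (ii) follows from Lemma 4.2(c).

On $B$ the gradients of these two terms are bounded by $L|p|$ and $L\sup_B|\nabla\rho|$, respectively. For small $t$ each bound is at most $m|v|/3$, which proves (iii). Furthermore, $|\nabla\varphi|\to\infty$ as one approaches $E'$ from outside. Since $E'$ is the closure of its interior, (i) and (ii) give $\partial\varphi=\partial^+\varphi=\{p\}$ on all of $E'$. Thus (iv) holds.

Finally, $|\eta|\le Ct$, with $C$ independent of $t$. For $s=|z-z'|\le t$, Lemma 4.2(d) and concavity give
$$|\eta(z)-\eta(z')|\le C\big(t\,h(s/t)+s\big)\le Ch(s).$$
Consequently
$$[\eta]_\omega\le C\sup_{0<s\le t}\frac{h(s)}{\omega(s)}+\frac{Ct}{\omega(t)},$$
which tends to zero by (2.1) and (4.1). □

**Proof of Theorem 4.1.** If $\operatorname{gph}T=\emptyset$, take $\eta=0$. Otherwise choose a sequence $(s_j,p_j)$ in $\operatorname{gph}T$ that has every point of this graph as a cluster point.

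A continuous function has Fréchet subgradients on a dense set, so $S$ has empty interior. The assumption $\partial^0\varphi_0(s)=\emptyset$ also implies that $|\nabla\varphi_0(z)|\to\infty$ when $z\notin S$ tends to $s\in S$. We can therefore choose inductively points $c_j\notin S$ and pairwise disjoint closed balls $B_j\subset\mathbb R^n\setminus S$ centered at $c_j$, with
$$|c_j-s_j|<1/j,\qquad\kappa|\nabla\varphi_0(c_j)|\ge j+|p_j|.$$
At each stage we take $B_j$, together with $E_j$ and $\eta_j$, from Lemma 4.3 with $p=p_j$. We make the ball so small that $[\eta_j]_\omega\le2^{-j}\varepsilon$ and $|\eta_j|\le\operatorname{dist}(\cdot,S)^2$.

Put $\eta:=\sum_j\eta_j$. The supports are disjoint, so both required bounds hold. Since $B_j\subset B(s_j,2/j)$, the balls form a locally finite family in $\mathbb R^n\setminus S$. Hence $\varphi$ has a limiting gradient at each point outside $S$. At points of $S$ the function $\eta$ is Fréchet differentiable with derivative zero. So $\varphi$, like $\varphi_0$, has no Fréchet subgradients or supergradients there.

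Fix $z\in S$. If $p\in T(z)$, then $(s_j,p_j)\to(z,p)$ along a subsequence. Since $\nabla\varphi=p_j$ on $\operatorname{int}E_j$, we get $p\in\partial\varphi(z)\cap\partial^+\varphi(z)$.

Conversely, let $z_k\to z$ and $q_k\to p$, where $q_k$ is a Fréchet subgradient or supergradient of $\varphi$ at $z_k$. Then $z_k\notin S$. Only finitely many $z_k$ lie outside all the balls, because at such points $q_k=\nabla\varphi_0(z_k)$. Thus $z_k\in B_{j(k)}$ for large $k$, and $j(k)\to\infty$ since each ball is closed and misses $S$.

By Lemma 4.3, either $q_k=p_{j(k)}$ or $|q_k|\ge j(k)$. For large $k$ only the first case is possible. As $s_{j(k)}\to z$ and the graph of $T$ is closed, $p\in T(z)$. □

**Corollary 4.4.** *Let $n\ge3$, let $H:=\{z\in\mathbb R^n\mid z_n=0\}$, and let $\omega$ be a modulus satisfying (2.1). For every $T:H\rightrightarrows\mathbb R^n$ with closed graph there is a function $\varphi$ with $[\varphi]_\omega<\infty$ such that*
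$$\varphi(z)=z_1\quad\text{and}\quad\partial\varphi(z)=\partial^+\varphi(z)=T(z)\qquad\text{for }z\in H.$$
*It has a limiting gradient everywhere outside $H$, and it is not Lipschitz continuous around any point of $H$.*

**Proof.** Let $\varphi_0(z):=z_1+\operatorname{sign}(z_n)h(|z_n|)$. On $H$ its partial derivative in $z_n$ equals $+\infty$, which excludes Fréchet subgradients and supergradients. By (4.1), $|\nabla\varphi_0|$ tends to infinity near $H$, and $[\varphi_0]_\omega<\infty$. Apply Theorem 4.1 with $S=H$. Since $|\eta(z)|\le z_n^2$, the infinite partial derivative persists. □

## 5. Classification and calculus rules

We first describe all possible values of the symmetric subdifferential.

**Theorem 5.1.** *A set $K\subset\mathbb R^n$ equals $\partial^0\varphi(0)$ for some continuous $\varphi:\mathbb R^n\to\mathbb R$ if and only if it is closed and one of the following holds:*

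(i) *$n=1$ and $K$ is an interval, possibly empty or a point;*

(ii) *$n=2$ and $K$ is a continuum or has no nonempty bounded component;*

(iii) *$n\ge3$.*

*In each case one can arrange that $\partial\varphi(0)=\partial^+\varphi(0)=K$.*

**Proof.** Closedness is always necessary. For $n\ge3$ it is sufficient by Corollary 4.4 with $T\equiv K$. For $n=2$ necessity is Theorem 3.1. For $n=1$, let $p<q<p'$ with $p,p'\in\partial^0\varphi(0)$. The continuous function $\varphi(t)-qt$ is monotone on no interval about $0$. It therefore has local extrema arbitrarily near $0$, and $q\in\partial^0\varphi(0)$.

For sufficiency when $n\le2$ we use a familiar slowly varying construction. We need a smooth path $\gamma:[0,\infty)\to\mathbb R^n$ with $|\gamma'|\le1$ whose set of finite cluster points at infinity is $K$. For $n=1$ such a path clearly exists.

For $n=2$, let $K^*:=K$ if $K$ is a continuum, and $K^*:=K\cup\{\infty\}$ otherwise. In both cases $K^*$ is a continuum in the Riemann sphere. Its open $1/k$-neighborhood with $\infty$ removed is a connected open set $O_k$. Choose successive smooth paths, the $k$-th of which lies in $O_k$, passes within spherical distance $1/k$ of every point of $K^*$, and ends in $O_{k+1}$. Concatenating and reparametrizing them gives $\gamma$.

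Now put
$$\tau(r):=\log\log(e+1/r),\qquad\varphi(z):=\langle\gamma(\tau(|z|)),z\rangle,\qquad\varphi(0):=0.$$
As $r\downarrow0$ we have $\tau(r)\to\infty$, $r\tau(r)\to0$, and $r\tau'(r)\to0$. So $\varphi$ is continuous, it is smooth away from $0$, and
$$\nabla\varphi(z)=\gamma(\tau(|z|))+o(1)\quad\text{as }z\to0.$$
The finite limits of these gradients form exactly $K$.

It remains to consider a Fréchet subgradient or supergradient $p$ at $0$ itself. On the sphere $|z|=r$, the extreme values of $\varphi(z)-\langle p,z\rangle$ are $\pm r|\gamma(\tau(r))-p|$. Hence $\gamma(\tau(r))\to p$, and $p\in K$. □

We now answer the two questions of the introduction. For a Banach space $X$, let $\mathcal G(X)$ be the class of continuous functions $X\to\mathbb R$ that have a limiting gradient at every point.

**Theorem 5.2.** *For a Banach space $X$ the following are equivalent.*

(a) *$\dim X\le2$.*

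(b) *Every $\varphi\in\mathcal G(X)$ is locally Lipschitzian.*

(c) *For every $\varphi\in\mathcal G(X)$, every lower semicontinuous $\psi$, and every $x$,*
$$\partial(\varphi+\psi)(x)=\nabla^0\varphi(x)+\partial\psi(x).$$

(d) *For every $\varphi\in\mathcal G(X)$ and $a,b\in X$ there is $c\in[a,b]$ with*
$$\varphi(b)-\varphi(a)=\langle\nabla^0\varphi(c),b-a\rangle.$$

(e) *Any two functions in $\mathcal G(X)$ with the same limiting gradients differ by a constant.*

*If $\dim X\ge3$ and the modulus $\omega$ satisfies (2.1), then (b), (c) and (d) all fail for a single function with $[\varphi]_\omega<\infty$.*

**Proof.** Under (a), Corollary 3.3 shows that each member of $\mathcal G(X)$ is strictly differentiable everywhere. This gives (b)–(e).

Let $X=\mathbb R^3$, and take $\varphi$ from Corollary 4.4 with $T\equiv\{0\}$. Then $\varphi\in\mathcal G(X)$, and (b) fails. We have $\varphi(e_1)-\varphi(0)=1$ although $\nabla^0\varphi=0$ on $[0,e_1]$, so (d) fails. If $\psi$ is the indicator function of $H$, then
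$$\partial(\varphi+\psi)(0)=e_1+\mathbb Re_3,\qquad\nabla^0\varphi(0)+\partial\psi(0)=\mathbb Re_3.$$
Thus the two sides in (c) are nonempty and disjoint.

For (e) we adapt the idea of [14]. Let $D$ be the ternary Cantor set, and let $\mu$ be the Cantor function, extended by constants to $\mathbb R$. Put
$$\theta(t):=\int_0^t\operatorname{dist}(s,D)^{-1/4}\,ds.$$
The integral is finite because $\sum_k2^k3^{-3k/4}<\infty$. The function $\theta$ is $C^1$ outside $D$. Its derivative tends to $+\infty$ near $D$ and equals $+\infty$ on $D$. Theorem 4.1 therefore applies to $\varphi_0(z):=\theta(z_3)$, $S:=\mathbb R^2\times D$ and $T\equiv\{0\}$. It yields a function $\varphi_1\in\mathcal G(\mathbb R^3)$.

Set $\varphi_2(z):=\varphi_1(z)+\mu(z_3)$. Outside $S$ the difference $\varphi_2-\varphi_1$ is locally constant. On $S$ both functions have partial derivative $+\infty$ in $z_3$, so neither has a Fréchet subgradient or supergradient there. Hence their subdifferentials and superdifferentials agree everywhere, and (e) fails.

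Finally, if $\dim X\ge3$, compose all these functions with a linear surjection $\pi:X\to\mathbb R^3$ of norm at most one. The map $\pi$ is open and $\pi^*$ is injective, so Proposition 2.3(iv) transfers the examples to $X$. The composition does not increase $[\cdot]_\omega$. □

**Remark 5.3.**

(a) Condition (2.1) cannot be relaxed. If it fails, a function on $\mathbb R^n$ with $[\varphi]_\omega<\infty$ is Lipschitzian, so its limiting gradients are strict derivatives by Proposition 2.3(iii). For $n\ge3$, a modulus of continuity therefore restores (b), (c) or (d) exactly when it forces Lipschitz continuity.

(b) Theorem 5.1 concerns the union $\partial^0\varphi(0)$ in the class of continuous functions. It does not describe all possible pairs $(\partial\varphi(0),\partial^+\varphi(0))$, nor the sets produced by Lipschitzian functions when $n\ge3$.
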